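# Test Error beyond the Algorithmic Threshold in Empirical Risk Minimization under a Single-Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-convex learning problems, the known efficient algorithms often stop short of the global minimum of the empirical risk. We ask what a more powerful optimizer would gain in test error.

We consider the Gaussian single-index model with a Lipschitz loss, in the weak-signal limit of Montanari and Zhou, and assume that the estimation problem has no hard phase. We prove that the optimizer would gain nothing. In every complexity class closed under polynomial-time reductions, an algorithm that is optimal for the training error has test error at least that of two-stage approximate message passing (AMP). The proof is a black-box reduction that lowers the training error of any algorithm that generalizes better than AMP. It uses no stability assumption and no hardness conjecture.

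For the exact minimizer, we prove the Parisi formula conjectured in this limit and give a condition under which its test error is strictly worse. In one family of examples, AMP is asymptotically Bayes optimal while the exact minimizer learns nothing.

## 1 Introduction

A learning method is usually specified by an empirical risk, which an optimizer is then asked to make as small as it can. If the loss is non-convex and the dimension is comparable to the sample size, the landscape resembles that of a spin glass. The known efficient algorithms then stop at a threshold that may lie strictly above the global minimum.

Montanari and Zhou [MZ26] computed the training and test errors of a two-stage AMP algorithm in Gaussian index models, and conjectured that it is the best polynomial-time optimizer. They also conjectured a Parisi formula for the global minimum. There are thus two estimators that could be called the empirical risk minimizer: the one we can compute and the exact one. The second fits the data at least as well. We compare their test errors, and more generally ask:

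> **Q** *If an optimizer has more computational power than AMP, and spends it on lowering the training error, can its test error improve?*

There is one familiar way in which it can. In a hard phase, exhaustive search finds a signal that message passing misses. We show that, in the weak-signal limit, this is the only way.

Extra power can also do great harm. Let the labels be a noisy linear function of the covariates, and fit one neuron with activation $u+k\sin(ku)$ by maximizing its correlation with the labels. As $k$ grows, the overlap of two-stage AMP with the signal tends to the Bayes optimal value, and that of the exact optimizer tends to zero.

### 1.1 Technical setting: Single-index model with weak signal

Let $w_*$ be uniform on $\mathbb S^{d-1}$. We observe $n=\lfloor\alpha d\rfloor$ samples
$$y_i=\sqrt\lambda\,\varphi(\langle w_*,x_i\rangle)+\varepsilon_i,\qquad x_i\sim\mathsf N(0,I_d),\quad \varepsilon_i\sim\mathsf N(0,1),\quad \lambda=\bar\alpha/\alpha,$$
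with $w_*$ and all $x_i,\varepsilon_i$ independent. The matrix with rows $x_i$ is denoted by $X$. As in [MZ26, Section 5], we fix $\bar\alpha>0$, let $d\to\infty$, and then let $\alpha\to\infty$.

For a loss $\ell=-h$, minimizing the empirical risk on the sphere means maximizing the *training score*
$$H(w)=\frac1{\sqrt{nd}}\sum_{i=1}^n h(y_i,\langle w,x_i\rangle).$$
Let $\varepsilon,G,G_t$ be standard normal, with $(G,G_t)$ jointly Gaussian of correlation $t$ and independent of $\varepsilon$. Subtracting a function of $y$ from the loss, we assume $\mathbb E\,h(y,G)=0$ for every $y$. Define
$$\xi(t)=\mathbb E[h(\varepsilon,G)h(\varepsilon,G_t)],\qquad s(r)=\sqrt{\bar\alpha}\,\mathbb E[\varepsilon\varphi(G)h(\varepsilon,G_r)],\qquad \theta(t)=\bar\alpha\,\mathbb E[\varphi'(G)\varphi'(G_t)].$$
The function $\xi$ is a power series with non-negative coefficients, and $\xi(0)=s(0)=0$.

**Assumption 1.** The link $\varphi$ is Lipschitz, $h$ is measurable with $|h(y,u)-h(y,u')|\le C(1+|y|)|u-u'|$, and $\xi'(0)>0$.

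This covers the correlation loss $h=y\sigma(u)$ with Lipschitz $\sigma$, and the square loss with bounded Lipschitz $\sigma$, provided $\mathbb E[G\sigma(G)]\ne0$.

Expanding the density of $y_i$ in $\sqrt\lambda$ shows that the expected score of $w$ on fresh data tends to $s(\langle w,w_*\rangle)$, uniformly in $w$. We call this the *test score*. Larger scores mean smaller errors.

**Assumption 2 (No hard phase).** The equation $t=(1-t)\theta(t)$ has exactly one solution $q_B$ in $[0,1]$.

This is the fixed point equation of Bayes AMP. The assumption holds at every $\bar\alpha$ for the linear and ReLU links [MZ26, Section 5.5]. It implies that $t-(1-t)\theta(t)$ has the sign of $t-q_B$.

### 1.2 Connection with earlier work

The two-stage algorithm descends from the spin glass algorithms of [Sub21, Mon19, Sel24]. Matching bounds on the optimized value are known for Lipschitz algorithms, in spin glasses [HS25, HS23] and in projection pursuit without a signal [HSS26]. Bayes AMP has the best estimation error among first-order methods [CMW20]. These results concern restricted classes of algorithms. Our benchmark is also different from the Bayes error [BKM+19], since two-stage AMP run on a misspecified loss is generally not Bayes optimal.

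In the physics literature, it has been observed that the estimation error varies between families of metastable states [AFUZ19, SLL19]. Accessible solutions of the binary perceptron were also found to generalize better than typical ones [BIL+15]. We know of no earlier theorem comparing the test errors of the exact optimizer and the threshold optimizer, or bounding the test error of the best polynomial-time optimizer by that of two-stage AMP.

### 1.3 General approach

Our reduction has two components.

**Decomposition.** The output of any algorithm splits into a vector that AMP could have computed, of some squared norm $q$, and a remainder. The remainder solves a *residual problem* with no signal and no linear term. This is an algorithmic counterpart of Subag's band decomposition [Sub24]. We obtain it by an energy increment argument, as in weak regularity lemmas [FK99].

**Transplantation.** The residual problem depends essentially only on $q$. We can therefore replace the first part by the best AMP vector of squared norm $q$, and use the given algorithm to solve the new residual problem. The difficulty is that the true data retain a trace of the unknown signal, and an arbitrary algorithm may fail under such a change of input law. We bound this change in relative entropy. We then correct it by adapting the computational concentration method of [EMM20].

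### 1.4 Summary of main results and paper organization

**Arbitrary complexity classes.** Section 2 states the reduction (Theorem 1) and the answer to Question Q (Theorem 2). It also shows that knowing $w_*$ does not help to lower the training error, and that the optimality conjecture of [MZ26] for the training error reduces to pure noise.

**The exact minimizer.** Section 3 gives its asymptotics, a strict comparison with AMP, and the example above (Theorem 3).

Sections 4–6 prove Theorem 1, and Section 7 proves Theorem 3. Auxiliary proofs are in the appendices. All results concern one neuron and the double limit. We make no claim at fixed $\alpha$.

### 1.5 Definitions and notation

We write $o(1)$ for a quantity that vanishes, in probability if it is random, as $d\to\infty$ and then $\alpha\to\infty$. "With high probability" means with probability $1-o(1)$. Constants $C$ depend only on $h,\varphi,\bar\alpha$. The projections onto a subspace $U$ and its complement are $P_U$ and $P_U^\perp$.

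An *algorithm* $\mathcal A$ is a randomized measurable map from $(X,y)$ to $\mathbb S^{d-1}$, which may depend on $h,\varphi,\alpha,\bar\alpha$. It is *informed* if it also receives $w_*$. We write $H(\mathcal A)$ for the training score of its output and $r(\mathcal A)$ for its overlap with $w_*$. Running time is counted in real arithmetic, with unit cost for Gaussian sampling and for evaluating finitely many fixed functions.

## 2 Main results (I): Optimizers of arbitrary complexity

For $0\le\rho<q\le1$, define
$$\gamma(\rho,q)=\min_{\rho<p\le q}\sqrt{\frac{\xi'(p)}{p-\rho}},\qquad \mathsf{ALG}(\rho,q)=\sqrt{(p-\rho)\xi'(p)}+\int_p^q\sqrt{\xi''(t)}\,dt,$$
where $p=p(\rho,q)$ is the minimizer. Put $\mathsf{ALG}(q,q)=0$, and
$$\Phi(r,q)=s(r)+\mathsf{ALG}(r^2,q),\qquad \Psi(q)=\max_{r^2\le q}\Phi(r,q),\qquad \Delta(r)=\min_{r^2\le q\le1}\{\Psi(q)-\Phi(r,q)\}.$$
Let $r_*$ be a maximizer of $\Phi(\cdot,1)$ of largest modulus.

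Under Assumption 2, $\Psi(1)$ and $s(r_*)$ are the training and test scores of two-stage AMP. See [MZ26, Section 5.3] for the correlation loss, and Proposition 4.3 below for any smooth loss. More generally, $\Psi(q)$ is the score AMP reaches at squared radius $q$. The *defect* $\Delta(r)$ vanishes exactly when $r$ is the overlap AMP selects at some radius.

**Lemma 2.1.** *Under Assumption 1, the following hold.*

*(a) The minimizer $p$ is unique, $\xi''(t)<\gamma^2$ for $0\le t<p$, and $\xi''(p)=\gamma^2$ if $p<q$.*

*(b) $\mathsf{ALG}(\rho,q)=\frac12\int_\rho^q\gamma(t,q)\,dt$. The functions $\Phi,\Psi,\Delta$ are continuous.*

*(c) If $|r|\le|r_*|$ then $s(r)\le s(r_*)$, with strict inequality if $|r|<|r_*|$.*

*(d) If $|r|>|r_*|$ then $\Delta(r)=\Psi(1)-\Phi(r,1)>0$.*

*Proof.* The derivative of $\xi'(p)/(p-\rho)$ has the sign of $(p-\rho)\xi''(p)-\xi'(p)$. This expression is negative at $p=\rho$. It is constant if $\xi''$ is constant, and strictly increasing otherwise. This gives (a).

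Where $p<q$, the formula for $\mathsf{ALG}$ is stationary in $p$. Hence $\partial_\rho\mathsf{ALG}=-\gamma/2$, which gives the identity in (b). Continuity follows from the bound $\gamma(t,q)^2\le\xi'(1)/(q-t)$.

Part (c) holds because $\Phi(r,1)\le\Phi(r_*,1)$ and $\mathsf{ALG}(\cdot,1)$ is strictly decreasing. For (d), note that $\gamma(t,q)\ge\gamma(t,1)$. Thus, for every $q\ge r^2$,
$$\Psi(q)-\Phi(r,q)\ge s(r_*)-s(r)+\frac12\int_{r_*^2}^{r^2}\gamma(t,q)\,dt\ge\Psi(1)-\Phi(r,1).\qquad\square$$

**Theorem 1 (Reduction).** *Let Assumptions 1 and 2 hold, and let $\delta>0$. For all large enough $\alpha$, there are a randomized polynomial-time oracle algorithm $\mathsf R$ and an integer $d_0$ with the following property. For every $d\ge d_0$ and every algorithm $\mathcal A$, informed or not,*
$$\mathbb E\,H(\mathsf R^{\mathcal A})\ \ge\ \mathbb E\,H(\mathcal A)+\mathbb E\,\Delta(r(\mathcal A))-\delta .$$
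*The algorithm $\mathsf R^{\mathcal A}$ receives only $(X,y)$.*

Call a class $\mathscr C$ of algorithms *closed* if it contains every randomized polynomial-time algorithm that has oracle access to a member of $\mathscr C$. Examples are polynomial time, quasi-polynomial time, time $e^{o(d)}$, and the class of all algorithms.

Say that $\mathcal A\in\mathscr C$ is *$\kappa$-optimal* along a sequence of dimensions if, along that sequence,
$$\limsup\,\{\mathbb E H(\mathcal B)-\mathbb E H(\mathcal A)\}\le\kappa\qquad\text{for every }\mathcal B\in\mathscr C.$$
Such an algorithm and sequence exist for every $\kappa>0$: take $\mathcal A$ that nearly maximizes $\limsup_d\mathbb E H(\mathcal A)$.

**Theorem 2 (Test error of optimal algorithms).** *Let Assumptions 1 and 2 hold. For every $\delta>0$ there are $\kappa>0$ and $\alpha_0$ such that the following holds for $\alpha\ge\alpha_0$. If $\mathcal A$ is $\kappa$-optimal in a closed class along a sequence of dimensions, then along that sequence*
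$$\limsup\ \mathbb P\big(s(r(\mathcal A))\ge s(r_*)+\delta\big)\le\delta .$$

*Proof.* By Lemma 2.1, $\Delta$ is at least some $c>0$ on the compact set $\{r: s(r)\ge s(r_*)+\delta\}$. Take $\kappa=c\delta/2$ and apply Theorem 1 with error $\kappa$. Since $\mathsf R^{\mathcal A}$ belongs to the class, $\limsup\mathbb E\,\Delta(r(\mathcal A))\le c\delta$. Markov's inequality concludes the proof. $\square$

So, whether or not two-stage AMP is the best polynomial-time optimizer, the best one does not generalize better. Some estimators do generalize better, for instance Bayes AMP. Theorem 1 shows that their training error can always be lowered efficiently.

Since $\Delta\ge0$, Theorem 1 also shows that knowledge of $w_*$ is of no use for lowering the training error, up to polynomial overhead. Its proof gives one more consequence.

**Corollary 2.2 (Reduction to pure noise).** *Let Assumption 1 hold, let $\delta>0$, and take $\alpha$ and then $d$ large. Suppose that $\mathbb E H(\mathcal A)\ge\Psi(1)+c$. Then a polynomial-time algorithm with oracle $\mathcal A$ reaches expected score at least $\mathsf{ALG}(0,1)+c-\delta$ on data with $\varphi=0$.*

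**Remark 2.3.** Assumption 2 cannot be dropped from the comparison with AMP. Let $\varphi\neq0$ be orthogonal to the polynomials of degree at most two, and let $h(y,u)=y(\varphi(u)+u)$. Then $\theta(0)=\theta'(0)=0$, so zero overlap is a stable fixed point of Bayes AMP at every $\bar\alpha$. By Lemma A.1, the exact optimizer has expected test score at least $s(1)-\sqrt{\xi'(1)}-o(1)$. This is positive for large $\bar\alpha$.

## 3 Main results (II): The exact minimizer

For $\rho<1$ and $\Gamma:[\rho,1]\to(0,\infty)$ continuous, concave and non-increasing, let
$$\mathsf P(\Gamma,\rho)=\frac12\Big\{\xi'(\rho)\Gamma(\rho)+\int_\rho^1\Big(\xi''(t)\Gamma(t)+\frac1{\Gamma(t)}\Big)dt\Big\},\qquad \mathsf{GS}(\rho)=\inf_\Gamma\mathsf P(\Gamma,\rho).$$
Put $\mathsf{GS}(1)=0$. Let $\mathsf{OPT}$ be the maximum of $s(r)+\mathsf{GS}(r^2)$ over $[-1,1]$, and let $\mathcal R$ be the set of maximizers.

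**Theorem 3.** *Let Assumption 1 hold, and let $\hat w$ maximize $H$ on $\mathbb S^{d-1}$.*

*(a) Asymptotics. We have $H(\hat w)=\mathsf{OPT}+o(1)$ and $\operatorname{dist}(\langle\hat w,w_*\rangle,\mathcal R)=o(1)$.*

*(b) Strict comparison. Suppose that $s'(0)\ne0$, that $\xi(2)<\infty$, and that $(\xi'')^{-1/2}$ is strictly convex on $(0,1]$. Whenever $\mathsf{OPT}>\Psi(1)$,*
$$s(r)<s(r_*)\qquad\text{for all }r\in\mathcal R .$$
*Moreover, $\mathsf{OPT}>\Psi(1)$ holds as soon as $p(r_*^2,1)<1$, that is, as soon as AMP needs its second stage.*

*(c) Extreme separation. Let $\varphi(u)=u$ and $h(y,u)=y(u+k\sin(ku))$. For every $\bar\alpha$, as $k\to\infty$,*
$$r_*^2\to q_B=\frac{\bar\alpha}{1+\bar\alpha},\qquad \max_{r\in\mathcal R}|r|=O\Big(\frac{\sqrt{\log k}}k\Big).$$

For the correlation loss, the formula for $H(\hat w)$ in (a) is the conjecture of [MZ26, Section 5.2]. In their notation, $\Gamma(t)=\sqrt{\bar\alpha}\,(c+\int_t^1\mu)$. In (c), no estimator has mean squared overlap above $q_B+o(1)$, by Lemma B.1.

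## 4 AMP at large $n/d$

By Lemma A.2, it suffices to prove Theorem 1 when $h$ is smooth and bounded, with bounded derivatives of all orders. We assume this in Sections 4–6 and Appendix B.

Let $h_q(y,u)=\mathbb E\,h(y,u+\sqrt{1-q}\,G)$, with primes denoting derivatives in $u$. Extend $H$ to the unit ball by using $h_q$ at points of squared norm $q$. Put $\psi=\sqrt{\bar\alpha}\,\varepsilon\varphi'(G)$. If $(G,Z,Z')$ is centered Gaussian and independent of $\varepsilon$, and $Z,Z'$ have variance $q$, then Gaussian interpolation gives
$$\mathbb E[h_q^{(k)}(\varepsilon,Z)h_q^{(k)}(\varepsilon,Z')]=\xi^{(k)}(\mathbb E ZZ'),\qquad \mathbb E[\psi\,h_q'(\varepsilon,Z)]=s'(\mathbb E ZG).\tag{1}$$

### 4.1 Programs and state evolution

A *program* is a finite list of bounded smooth functions $f_j$ with bounded derivatives, independent of $\alpha$ and $d$. They act row by row in the iteration
$$u_j=\frac{X^{\mathsf T}f_j}{\sqrt{nd}}-\sum_{l<j}b_{jl}u_l,\qquad z_j=Xu_j-\sqrt{d/n}\,f_j .$$
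Here $b_{jl}$ is $\sqrt{n/d}$ times the empirical mean of $\partial f_j/\partial z_l$. There are two kinds of program.

- An *informed* program starts from $u_0=w_*$ and $z_0=Xw_*$, and uses $f_j=f_j(\varepsilon,z_0,\dots,z_{j-1})$.
- A *blind* program has no index $0$, and uses $f_j=f_j(y,\omega,z_1,\dots,z_{j-1})$, where $\omega$ is an independent standard Gaussian vector.

State evolution ([BM11, JM13, CMW20]; see [MZ26, Section 7.1]) says the following, as $d\to\infty$ at fixed $\alpha$. The empirical law of the rows of $(\varepsilon,\omega,Xw_*,z_1,z_2,\dots)$ converges in $W_2$ to the law of $(\varepsilon,\omega,G,Z_1,Z_2,\dots)$. The vector $(G,Z_1,\dots)$ is centered Gaussian and independent of $(\varepsilon,\omega)$. Its covariance is the limiting Gram matrix of $(w_*,u_1,\dots)$, and satisfies
$$\mathbb E Z_jG=r_j,\qquad \mathbb E Z_jZ_l=r_jr_l+\mathbb E f_jf_l .$$
For informed programs, $r_j=0$. For blind programs, $r_j=\mathbb E[\psi f_j]$, with $f_j$ evaluated at $y=\varepsilon+\sqrt\lambda\varphi(G)$. This finite recursion is continuous in $\lambda$, so in the double limit we may set $y=\varepsilon$.

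We realize all these limits on one probability space. It carries $\varepsilon$, $\omega$ and an independent Gaussian Hilbert space $\mathcal G=\bigoplus_{k\ge0}\mathcal G_k$. Here $\mathcal G_0=\mathbb RG$, and the other summands are separable and infinite-dimensional. Give weight $k$ to the elements of an orthonormal basis of $\mathcal G_k$. The space of square-integrable variables splits as $\mathcal L=\bigoplus_{k\ge0}\mathcal L_k$, where $\mathcal L_k$ is spanned by functions of $(\varepsilon,\omega)$ times Hermite monomials of total weight $k$.

Fix an isometry $J:\mathcal L\to\mathcal G$ that maps each $\mathcal L_k$ onto $\mathcal G_{k+1}$. The variables of a program are then $Z_j=r_jG+Jf_j$. Every $Z\in\mathcal G$ has a unique representation $Z=rG+JF$. If $q=\mathbb E Z^2\le1$, we define its *value*
$$\mathcal V(Z)=s(r)+\mathbb E[h_q'(\varepsilon,Z)F].$$
An *output* of a program is a linear combination $Z$ of its variables, including $G$ if the program is informed. We write $a(Z)$ for the same combination of the $u_j$, rescaled so that $\|a(Z)\|^2=\mathbb E Z^2$.

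**Lemma 4.1.** *Let $Z$ be an output with $q=\mathbb E Z^2\in(0,1]$, and let $a=a(Z)$. Then $\langle a,w_*\rangle=\mathbb E ZG+o(1)$ and $H(a)=\mathcal V(Z)+o(1)$. The empirical law of $(y_i,\langle x_i,a\rangle)$ tends to $\mathsf N(0,1)\otimes\mathsf N(0,q)$ in $W_2$.*

*Proof.* At fixed $\alpha$, the entries of $Xa$ have limiting law $Z^\alpha+\alpha^{-1/2}F^\alpha$. Here $Z^\alpha\sim\mathsf N(0,q)$ is independent of $\varepsilon$, and $F^\alpha$ is the corresponding combination of the $f_j$. Thus $H(a)$ converges to
$$\sqrt\alpha\;\mathbb E\,h_q\big(\varepsilon+\sqrt\lambda\varphi(G),\,Z^\alpha+\alpha^{-1/2}F^\alpha\big).$$
Expand around $(\varepsilon,Z^\alpha)$. The constant term vanishes, and the remainder is $O(\alpha^{-1/2})$. The two linear terms converge to the two terms of $\mathcal V(Z)$, after an integration by parts in $\varepsilon$. The other claims are immediate from state evolution. $\square$

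### 4.2 Upper bound

The next bound is the AMP case of the threshold of [HS25], and the integral in its proof appears in [HS23]. The grading of $\mathcal L$ gives a short derivation.

**Proposition 4.2.** *If $Z=rG+JF$ and $q=\mathbb E Z^2\le1$, then $\mathcal V(Z)\le\Phi(r,q)$.*

*Proof.* We may assume $\rho=r^2<q$. Let $\phi=h_q'(\varepsilon,Z)$, and let $F_k,\phi_k$ be the components of $F,\phi$ in $\mathcal L_k$. Put
$$\chi(t)=\rho+\sum_kt^{k+1}\|F_k\|^2,$$
which increases from $\rho$ to $q$ on $[0,1]$.

Resample each $\mathcal G_k$ with correlation $t^k$. The resulting copy of $Z$ has covariance $\chi(t)$ with $Z$. Mehler's formula and (1) therefore give $\sum_kt^k\|\phi_k\|^2=\xi'(\chi(t))$. By Cauchy–Schwarz,
$$\mathbb E[\phi F]=\int_0^1\sum_k(k+1)t^k\,\mathbb E[\phi_kF_k]\,dt\le\int_0^1\sqrt{\chi'(t)\,\big(t\,\xi'(\chi(t))\big)'}\;dt .$$
Let $\gamma=\gamma(\rho,q)$ and $\Gamma(x)=1/\max\{\gamma,\sqrt{\xi''(x)}\}$. By the arithmetic–geometric mean inequality, the last integral is at most
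$$\frac12\int_\rho^q\frac{dx}{\Gamma(x)}+\frac12\int_0^1\Gamma(\chi(t))\,d\big(t\,\xi'(\chi(t))\big).$$
Integrate by parts, use $t\le1$ and $d\Gamma\le0$, and integrate by parts again. This bounds the second integral by $\xi'(\rho)\Gamma(\rho)+\int_\rho^q\xi''\Gamma$. By Lemma 2.1(a), the total is
$$\frac12\Big\{(p-\rho)\gamma+\frac{\xi'(p)}\gamma\Big\}+\int_p^q\sqrt{\xi''}=\mathsf{ALG}(\rho,q).\qquad\square$$

### 4.3 Achievability at every radius

The following construction is the two-stage algorithm of [MZ26], stopped at squared radius $q$.

**Proposition 4.3.** *Let Assumption 2 hold.*

*(a) The supremum of the squared correlation between $G$ and an output of a blind program is at least $q_B$.*

*(b) Let $q\in(0,1]$, and let $r$ maximize $\Phi(\cdot,q)$. There are outputs $Z$ of blind programs with $\mathbb E Z^2=q$ and $(\mathbb E ZG,\mathcal V(Z))$ arbitrarily close to $(r,\Psi(q))$.*

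*Proof.* Put $\mathsf Sf=\mathbb E[\psi f]\,G+Jf$. Let $\mathcal K$ be the closure of the set of outputs of blind programs. Let $\mathcal K_0$ be the same closure for programs that ignore $\omega$. Programs can be concatenated, and smooth cylinder functions are dense in $L^2$. Hence these sets are subspaces, and
$$\mathsf S\,L^2(\varepsilon,\omega,\mathcal K)=\mathcal K,\qquad \mathsf S\,L^2(\varepsilon,\mathcal K_0)=\mathcal K_0 .$$
In particular, $\mathcal K_0$ is infinite-dimensional. By continuity, it suffices to construct the required variables in $\mathcal K$. We will use that $\|\mathbb E[\psi\mid\varepsilon,Z]\|^2=\theta(t)$ when $Z$ has squared correlation $t$ with $G$.

(a) Let $t_0=\|P_{\mathcal K_0}G\|^2$ and $f=\mathbb E[\psi\mid\varepsilon,P_{\mathcal K_0}G]$. The variable $\mathsf Sf\in\mathcal K_0$ has squared correlation $\theta(t_0)/(1+\theta(t_0))$ with $G$, and this cannot exceed $t_0$. Hence $t_0\ge(1-t_0)\theta(t_0)$, so $t_0\ge q_B$.

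(b) Since $\gamma(r^2,q)\to\infty$ as $r^2\uparrow q$, the maximizer is interior. With $p,\gamma$ evaluated at $(r^2,q)$, we have
$$s'(r)=r\gamma,\qquad \xi'(p)=(p-r^2)\gamma^2.\tag{2}$$
By (1) and Cauchy–Schwarz, $s'(r)^2\le\theta(r^2/p)\,\xi'(p)$. Together with (2), this says that $t=r^2/p$ satisfies $t\le(1-t)\theta(t)$. Thus $r^2/p\le q_B\le t_0$. Consequently, $\mathcal K_0$ contains a variable $Y_0$ with $\mathbb E Y_0G=r$ and $\mathbb E Y_0^2=p$.

*First stage.* Set $F_{k+1}=h_p'(\varepsilon,Y_k)/\gamma$ and $Y_{k+1}=\mathsf SF_{k+1}$. By (1) and (2), each $Y_k$ has the same two moments as $Y_0$. The covariances $c_k=\mathbb E Y_kY_{k+1}$ obey $c_{k+1}=r^2+\xi'(c_k)/\gamma^2$. This map fixes $p$, and its derivative has modulus less than one on $(-p,p)$. Therefore $c_k\to p$, and
$$\mathbb E[h_p'(\varepsilon,Y_k)F_k]=\xi'(c_{k-1})/\gamma\to\sqrt{(p-r^2)\xi'(p)} .$$
If $p=q$, this finishes the proof.

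*Second stage.* Suppose $p<q$. Let $\iota=(q-p)/N$ and $q_j=p+j\iota$. Starting from $W_0=Y_k$ and $e_1=\omega$, define
$$\zeta_j=Je_j,\qquad W_j=W_{j-1}+\sqrt\iota\,\zeta_j,\qquad e_{j+1}=\zeta_j\,\frac{h''_{q_{j-1}}(\varepsilon,W_{j-1})}{\sqrt{\xi''(q_{j-1})}} .$$
By induction, the $e_j$ are orthonormal and orthogonal to $L^2(\varepsilon,G,\mathcal K_0)$. Indeed, if this holds up to $j$, then $\zeta_j$ is independent of $(\varepsilon,\omega,G,\mathcal K_0,\zeta_1,\dots,\zeta_{j-1})$, which gives it for $j+1$. In particular, $\zeta_j=\mathsf Se_j\in\mathcal K$.

Thus $W_N=rG+J(F_k+\sqrt\iota\sum_{j\le N}e_j)$ lies in $\mathcal K$ and has variance $q$. Integration by parts in $\zeta_j$ gives
$$\mathcal V(W_N)=s(r)+\mathbb E[h_p'(\varepsilon,Y_k)F_k]+\iota\sum_{j=1}^{N-1}\sqrt{\xi''(q_{j-1})}.$$
This tends to $\Phi(r,q)$ as $k,N\to\infty$. $\square$

## 5 The residual problem

### 5.1 Technical preliminaries

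Fix $q\in(0,1)$. Given *marks* $\mu=(y_i,z_i)_{i\le n}$, define for $x\in\mathbb R^n$
$$K_\mu(x)=\frac1{\sqrt{nd}}\sum_{i=1}^n\big\{h(y_i,z_i+x_i)-h_q(y_i,z_i)-h_q'(y_i,z_i)\,x_i\big\}.$$
Let $K^M_\mu$ be the same sum with the last factor $x_i$ clipped to $[-M,M]$, where $M\ge1$. If $\|a\|^2=q$ and $\|a+v\|=1$, then
$$H(a+v)=H(a)+\langle g(a),v\rangle+K_{(y,Xa)}(Xv),\qquad g(a)=\frac{X^{\mathsf T}h_q'(y,Xa)}{\sqrt{nd}}.\tag{3}$$

A *transcript* $\mathcal T$ records side information and finitely many adaptive queries $u\mapsto Xu$ and $f\mapsto X^{\mathsf T}f$. Let $U$ be the span of the queried vectors $u$, and $L$ the span of the queried vectors $f$. We only use transcripts with $X^{\mathsf T}L\subseteq U$, as is the case for programs. We *pad* each transcript with independent uniform queries $u$ until $\dim U$ equals a large constant $D\ge\dim L$.

Let the columns of $O$ be an orthonormal basis of $U^\perp$. With $B_0$ an independent standard Gaussian matrix, define the *residual matrix*
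$$B=XO+P_LB_0\in\mathbb R^{n\times(d-D)},\qquad\text{so that}\qquad X=XP_U+P_L^\perp BO^{\mathsf T}.\tag{4}$$
If the side information is independent of $X$, then $B$ is standard Gaussian and independent of $\mathcal T$, by the usual conditioning argument [BM11]. This applies to informed programs. It does not apply to blind ones, because $y$ depends on $X$.

The following lemma, proved in Appendix B.1, shows that the residual objective is insensitive to $L$, to the marks, and to clipping.

**Lemma 5.1.** *Fix marks $\mu,\mu'$ and a subspace $L$ of dimension at most $D$, and let $B$ be standard Gaussian. For large $d$, with probability at least $1-(D+3)e^{-d}$,*
$$\sup_{\|v\|^2=1-q}\big|K_\mu(P_L^\perp Bv)-K^M_{\mu'}(Bv)\big|\le C\Big(\sqrt{\frac D\alpha}+\frac{\|\mu-\mu'\|}{\sqrt n}+e^{-M^2/8}\Big).$$

### 5.2 Decomposing an arbitrary algorithm

**Proposition 5.2.** *For every $\delta>0$ there is a finite family of pairs $(\mathcal P,Z)$, where $\mathcal P$ is an informed program and $Z$ is one of its outputs with $0<\mathbb E Z^2<1$, that has the following property.*

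*Run these programs and pad their transcripts. Let $w$ be the output of an informed algorithm that does not see the padding. With high probability, uniformly over the algorithm, one can select in polynomial time a pair such that*
$$H(w)+\Delta(\langle w,w_*\rangle)\le\Psi(q)+K_\mu(P_L^\perp Bv)+\delta .$$
*Here $q=\mathbb E Z^2$, $\mu=(y,Xa(Z))$, and $v$ is $O^{\mathsf T}w$ rescaled to norm $\sqrt{1-q}$.*

If $O^{\mathsf T}w=0$, the direction of $v$ is arbitrary.

*Proof.* We build nested programs $\mathcal P_0\subseteq\dots\subseteq\mathcal P_N$, starting from the empty one. Let $\mathcal N_j$ be a finite $\eta$-net of the unit ball in the space of outputs of $\mathcal P_j$, whose elements have variances in $(0,1)$. To obtain $\mathcal P_{j+1}$, append the functions $h'_{\mathbb E Z^2}(\varepsilon,Z)$ for $Z\in\mathcal N_j$, skipping any that is a linear combination of earlier ones. The family consists of the pairs $(\mathcal P_j,Z)$ with $j<N$ and $Z\in\mathcal N_j$.

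Let $U_j,L_j$ be the query spaces of $\mathcal P_j$ before padding. The limiting Gram matrix of the iterates is non-singular. So, with high probability, $\{a(Z):Z\in\mathcal N_j\}$ is a $2\eta$-net of the unit ball of $U_j$.

By (4), any vector $f$ determined by the transcript of $\mathcal P_j$ satisfies $\|P_{U_j}^\perp X^{\mathsf T}f\|\le2\sqrt d\,\|P_{L_j}^\perp f\|$ with high probability. For $a=a(Z)$ with $Z\in\mathcal N_j$, the vector $h_q'(y,Xa)$ has bounded entries and lies within $o(\sqrt n)$ of $L_{j+1}$. Hence
$$\|P_{U_j}^\perp g(a)\|\le C,\qquad \|P_{U_{j+1}}^\perp g(a)\|=o(1).\tag{5}$$
These bounds hold for all pairs at once and do not involve $w$.

Since $\|w\|=1$, some $j<N$ satisfies $\|(P_{U_{j+1}}-P_{U_j})w\|^2\le1/N$. Select this $j$, and select $Z\in\mathcal N_j$ with $a=a(Z)$ nearest to $P_{U_j}w$. Padding changes this projection by $o(1)$, so $\|w-a-Ov\|\le C\sqrt\eta$. By (5),
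$$|\langle g(a),Ov\rangle|\le|\langle P^\perp_{U_j}g(a),w\rangle|+C\sqrt\eta\le CN^{-1/2}+C\sqrt\eta+o(1).$$
By Lemma A.1(a), $H(w)\le H(a+Ov)+C\eta^{1/4}+o(1)$.

Let $r=\mathbb E ZG$. Lemma 4.1 and Proposition 4.2 give
$$H(a)\le\Phi(r,q)+o(1)\le\Psi(q)-\Delta(r)+o(1).$$
Also $|r-\langle w,w_*\rangle|\le3\eta$, because $w_*\in U_j$. The claim follows from (3), (4) and the continuity of $\Delta$, on taking $\eta$ small and $N$ large. $\square$

### 5.3 Removing the remaining signal

**Proposition 5.3.** *Let Assumption 2 hold, and let $\kappa>0$. There is a blind program $\mathcal P_\kappa$ with the following property. For any transcript $\mathcal T$ that is computed from $(X,y)$ and independent randomness, and that contains $y$ and the queries of $\mathcal P_\kappa$,*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(B\mid\mathcal T)\,\big\|\,\mathsf N(0,I_{d-D})^{\otimes n}\big)\le(\kappa+o(1))\,d .$$

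*Proof.* The likelihood ratio of the data with respect to the model $\varphi=0$ is
$$\Lambda(X,y)=\int\exp\Big(\sum_i\big\{\sqrt\lambda\,y_i\varphi(\langle x_i,w\rangle)-\tfrac\lambda2\varphi(\langle x_i,w\rangle)^2\big\}\Big)\,dw,$$
where $dw$ is the uniform measure. When $\varphi=0$, the matrix $B$ is standard Gaussian given $\mathcal T$. Its true conditional law therefore has density proportional to $\Lambda$, with $X$ given by (4). By the Gaussian logarithmic Sobolev inequality, the expected relative entropy is at most $\frac12\mathbb E\|(\nabla_X\log\Lambda)P_U^\perp\|_F^2$.

The gradient is the posterior mean of $c(w)w^{\mathsf T}$, where
$$c_i(w)=\sqrt\lambda\,\big(y_i-\sqrt\lambda\varphi(\langle x_i,w\rangle)\big)\varphi'(\langle x_i,w\rangle).$$
Let $w^1,w^2$ be independent posterior samples, and let $\Sigma=\mathbb E[w_*w_*^{\mathsf T}\mid X,y]$. Since $\mathbb E\|c(w_*)\|^4\le Cd^2$, Cauchy–Schwarz gives
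$$\mathbb E\|(\nabla_X\log\Lambda)P_U^\perp\|_F^2=\mathbb E\big[\langle c(w^1),c(w^2)\rangle\langle w^1,P_U^\perp w^2\rangle\big]\le Cd\,\big(\mathbb E\|P_U^\perp\Sigma P_U^\perp\|_F^2\big)^{1/2}.$$

For any $\eta>0$, Proposition 4.3(a) gives a blind program whose queries span a unit vector $u$ with $\mathbb E\,u^{\mathsf T}\Sigma u\ge q_B-\eta-o(1)$. Since $u\in U$, Lemma B.1 yields
$$\mathbb E\|P_U^\perp\Sigma P_U^\perp\|_F^2\le\mathbb E\|\Sigma\|_F^2-\mathbb E(u^{\mathsf T}\Sigma u)^2\le2\eta+o(1).$$
Take $\eta$ small in terms of $\kappa$. $\square$

A relative entropy of $\kappa d$ is far too large to transfer the success of an arbitrary algorithm directly. The next lemma, proved in Appendix B.3, repairs the input instead. It is an algorithmic form of Marton's inequality [Mar86].

**Lemma 5.4.** *Let $\nu$ be a probability measure on a space $\mathcal X$. Suppose a randomized test accepts $x\in\mathcal X^n$ with probability $\pi(x)$, where $\int\pi\,d\nu^{\otimes n}\ge1/n$. There is an algorithm $x\mapsto\tilde x$, using polynomially many operations, samples from $\nu$ and calls to the test, with the following property. For large $n$ and any law $P$ of $x$, we have $\pi(\tilde x)\ge1/(4n)$ with probability at least $1-1/n$, and*
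$$\mathbb E\,\#\{i:\tilde x_i\ne x_i\}\le\sqrt{2n\,\mathrm{KL}(P\,\|\,\nu^{\otimes n})}+C\sqrt n\log n .$$

## 6 The reduction: Proof of Theorem 1

Fix a small $\delta>0$, and take the family of Proposition 5.2. Choose $M$ so that $Ce^{-M^2/8}\le\delta$ in Lemma 5.1, and put $\kappa=\delta^4/M^2$.

Only finitely many variances $q$ occur in the family. For each one, choose a blind program that contains $\mathcal P_\kappa$ and has an output $Z^q$ of variance $q$ with $\mathcal V(Z^q)\ge\Psi(q)-\delta$. This is possible by Proposition 4.3(b). Finally, choose $D$ larger than the number of queries in any transcript below. None of these choices depends on $\alpha$, $d$ or $\mathcal A$.

### 6.1 The algorithm

**Step 1: A synthetic run.** Draw a fresh instance $(X^\circ,y^\circ,w_*^\circ)$, and run $\mathcal A$ on it to obtain $w^\circ$. Select a pair as in Proposition 5.2. This yields $q$, and objects $\mu^\circ,U^\circ,L^\circ,O^\circ,B^\circ,v^\circ$. Record the number
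$$T=K^M_{\mu^\circ}(B^\circ v^\circ).$$

**Step 2: A test on residual matrices.** Given $B'\in\mathbb R^{n\times(d-D)}$, run $\mathcal A$ with fresh randomness on
$$\big(X^\circ P_{U^\circ}+P_{L^\circ}^\perp B'(O^\circ)^{\mathsf T},\ y^\circ,\ w_*^\circ\big).$$
Multiply its output by $(O^\circ)^{\mathsf T}$ and rescale to norm $\sqrt{1-q}$, obtaining $v'$. Accept if $K^M_{\mu^\circ}(B'v')\ge T$.

**Step 3: AMP on the true data.** Run the blind program for $q$ on $(X,y)$, and put $m=a(Z^q)$. Add the queries $f=h_q'(y,Xm)$ and $u=g(m)$, and pad. This gives $U,L,O,B$ and the marks $\mu=(y,Xm)$. Relabel the samples so as to minimize $\|\mu-\mu^\circ\|$, which is an assignment problem.

**Step 4: Transplantation.** Apply Lemma 5.4 to the rows of $B$, with $\nu=\mathsf N(0,I_{d-D})$ and the test of Step 2. Run the test up to $n^2$ times on the resulting matrix $\tilde B$. At the first acceptance, return the unit vector $m+Ov'$.

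If any step fails, return a fixed unit vector.

### 6.2 Analysis

Apply Lemma 5.1 to every pair in the family, and combine it with Proposition 5.2. With high probability,
$$H^\circ(w^\circ)+\Delta(\langle w^\circ,w_*^\circ\rangle)\le\Psi(q)+T+3\delta.\tag{6}$$

Next we check the hypothesis of Lemma 5.4. Fix one pair, define $T$ and the test for that pair, and condition on its synthetic transcript. By (4), $T$ is one draw of the statistic $K^M_{\mu^\circ}(B'v')$ with Gaussian $B'$. One draw has an upper tail of mass less than $1/n$ with probability at most $1/n$. Take a union bound over the finite family. With high probability, the selected test accepts a Gaussian matrix with probability at least $1/n$.

Now condition on the synthetic run and on the transcript of Step 3. These determine the marks, $L$, the relabeling and the test. Proposition 5.3 bounds the mean relative entropy of $B$ by $(\kappa+o(1))d$, and relabeling does not change it. This has two consequences.

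First, Step 4 finds an accepted $v'$ with high probability. On average, it changes at most $(\sqrt{2\kappa}+o(1))\sqrt{nd}$ rows. Each row contributes at most $CM/\sqrt{nd}$ to $K^M_{\mu^\circ}$. By Markov's inequality, outside an event of probability $C\delta+o(1)$,
$$K^M_{\mu^\circ}(Bv')\ge K^M_{\mu^\circ}(\tilde Bv')-\delta\ge T-\delta.\tag{7}$$

Second, recall the entropy inequality $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$. It shows that the conclusion of Lemma 5.1 holds for $B$ outside an event of probability $\kappa+o(1)$. By Lemma 4.1, both sets of marks have the same limiting law, so $\|\mu-\mu^\circ\|=o(\sqrt n)$. Hence
$$K_\mu(P_L^\perp Bv')\ge K^M_{\mu^\circ}(Bv')-2\delta.\tag{8}$$

Since $g(m)\in U$, the linear term in (3) vanishes. Also $H(m)\ge\Psi(q)-2\delta$ with high probability. Combining (6)–(8), outside an event of probability $C\delta+o(1)$,
$$H(m+Ov')\ge\Psi(q)+T-5\delta\ge H^\circ(w^\circ)+\Delta(\langle w^\circ,w_*^\circ\rangle)-8\delta .$$
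By Lemma A.1(a), the exceptional event contributes at most $C\sqrt\delta+o(1)$ to the expectations. The synthetic instance has the same law as the true one, and all estimates are uniform in $\mathcal A$. Since $\delta$ is arbitrary, Theorem 1 follows. $\square$

*Proof of Corollary 2.2.* Assumption 2 was used only for the true data, and the two instances need not have the same link. Use the link $\varphi$ in Step 1, and let the true data be pure noise. For pure noise, Assumption 2 holds, and AMP reaches $\mathsf{ALG}(0,q)$ at squared radius $q$. The argument above then gives expected score at least
$$\mathbb E H(\mathcal A)-\max_q\{\Psi(q)-\mathsf{ALG}(0,q)\}-\delta .$$
By Lemma 2.1(b),
$$\Psi(q)-\mathsf{ALG}(0,q)=\max_{r^2\le q}\Big\{s(r)-\frac12\int_0^{r^2}\gamma(t,q)\,dt\Big\}.$$
This is non-decreasing in $q$, so its maximum is attained at $q=1$. $\square$

## 7 Ground states: Proof of Theorem 3

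Let $H^g$ be the centered Gaussian process on $\mathbb S^{d-1}$ with covariance $\xi(\langle w,w'\rangle)/d$. On the band $\langle w,w_*\rangle=r$, it is a spherical spin glass with an external field. We use Theorems 1 and 2 of Chen and Sen [CS17], rescaled from $[0,1]$ to $[\rho,1]$ with $\rho=r^2<1$. When $\xi(2)<\infty$, they say the following.

The maximum of $H^g$ on the band converges in $L^1$ to $\mathsf{GS}(\rho)$. The infimum defining $\mathsf{GS}(\rho)$ is attained at a unique $\Gamma_\rho$. The function $\mathsf g(t)=\xi'(t)-\int_\rho^t\Gamma_\rho^{-2}$ satisfies
$$\mathsf g(1)=0,\qquad \int_t^1\mathsf g\ge0\quad\text{for all }t\in[\rho,1].\tag{9}$$
Equality holds in the second condition on the support of the measure $-\Gamma_\rho''$, where $\Gamma_\rho$ is extended as a constant to the left of $\rho$.

**Proof of (a).** The first statement extends to all $\xi$ allowed by Assumption 1. Indeed, truncate the series, and let $\eta$ be the derivative at $1$ of the discarded part. The Gaussian maximum changes by $O(\sqrt\eta)$ in $L^1$, by Sudakov–Fernique. The functional $\mathsf P$ changes by a factor of at most $1+\eta/\xi'(0)$.

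Equicontinuity of $H^g$ shows that $\mathsf{GS}$ is continuous, and lets us pass from finitely many bands to all bands. Thus Lemma A.1(b) gives, for every continuous $\phi$,
$$\mathbb E\max_w\{H(w)+\phi(\langle w,w_*\rangle)\}=\max_r\{s(r)+\mathsf{GS}(r^2)+\phi(r)\}+o(1).$$
Taking $\phi=0$ gives $\mathbb E H(\hat w)=\mathsf{OPT}+o(1)$. By Efron–Stein, the variance of $H(\hat w)$ is at most
$$\frac C{nd}\,\mathbb E\big[\max_i(1+y_i^2)\,(n+\|X\|_{\rm op}^2)\big]=o(1).$$
Now take $\phi(r)=\mathsf{OPT}-s(r)-\mathsf{GS}(r^2)$, which is non-negative and vanishes exactly on $\mathcal R$. We obtain $\mathbb E\,\phi(\langle\hat w,w_*\rangle)=o(1)$. This proves (a).

**Proof of (b).** Let $p_0$ be the last point at which $\Gamma_\rho$ equals $\Gamma_\rho(\rho)$. Either $p_0=1$ or $p_0$ lies in the support of $-\Gamma_\rho''$, so $\int_{p_0}^1\mathsf g=0$. Since $\mathsf g(\rho)>0$, condition (9) forces $p_0>\rho$ and $\mathsf g(p_0)=0$. Therefore
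$$\frac1{\Gamma_\rho(\rho)}=\sqrt{\frac{\xi'(p_0)}{p_0-\rho}}\ge\gamma(\rho,1).\tag{10}$$
For $\rho'>\rho$, restricting $\Gamma_\rho$ to $[\rho',1]$ gives
$$\mathsf{GS}(\rho)-\mathsf{GS}(\rho')\ge\frac12\int_\rho^{\rho'}\Big(\frac1{\Gamma_\rho}-\xi'\Gamma_\rho'\Big)\ge\frac{\rho'-\rho}{2\Gamma_\rho(\rho)}.\tag{11}$$
Sum (11) over a fine partition, and use (10) and Lemma 2.1(b). This shows that $\mathsf{GS}-\mathsf{ALG}(\cdot,1)$ is non-increasing. It vanishes at $1$, so it is also non-negative.

It follows that $r_*$ maximizes $s(r)+\mathsf{GS}(r^2)$ over $|r|\ge|r_*|$. So if $r_*\notin\mathcal R$, then $\mathsf{OPT}>\Psi(1)$ and every $r\in\mathcal R$ has $|r|<|r_*|$. Lemma 2.1(c) then gives $s(r)<s(r_*)$.

Put $\rho=r_*^2$, and let $p,\gamma$ be evaluated at $(\rho,1)$. If $p=1$, the constant function $\Gamma=1/\gamma$ shows that $\mathsf{GS}(\rho)=\mathsf{ALG}(\rho,1)$. In that case $\mathsf{OPT}>\Psi(1)$ implies $r_*\notin\mathcal R$. It remains to rule out that $p<1$ and $r_*\in\mathcal R$ hold together. Suppose they do.

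We have $s'(r_*)=r_*\gamma$, and so $r_*\ne0$. Take $r_k\to r_*$ with $\rho_k=r_k^2<\rho$. By (11) and the maximality of $r_*$,
$$\frac{\rho-\rho_k}{2\Gamma_{\rho_k}(\rho_k)}\le s(r_*)-s(r_k),\qquad\text{hence}\qquad\liminf_k\Gamma_{\rho_k}(\rho_k)\ge\frac1\gamma .$$
The restrictions of $\Gamma_{\rho_k}$ form a minimizing sequence for $\mathsf P(\cdot,\rho)$, and they are bounded by $2\mathsf{GS}(0)/\xi'(0)$. On such bounded functions, $\mathsf P$ is strongly convex in $L^2$. So they converge to $\Gamma_\rho$ in $L^2$, and by monotonicity pointwise on $(\rho,1)$.

Concavity gives $\Gamma_{\rho_k}(t)\ge\Gamma_{\rho_k}(\rho_k)(1-t)/(1-\rho_k)$. Letting $k\to\infty$ and then $t\downarrow\rho$, we get $\Gamma_\rho(\rho)\ge1/\gamma$. Equality therefore holds in (10). Hence $p_0=p$ and $\Gamma_\rho(p)=\xi''(p)^{-1/2}$.

The function $\Gamma_\rho-(\xi'')^{-1/2}$ is strictly concave on $[p,1]$, vanishes at $p$, and has the sign of $\mathsf g'$. If it is positive just to the right of $p$, then $\int_t^1\mathsf g<0$ there. Otherwise it is negative on $(p,1]$, and then $\mathsf g(1)<0$. Both cases contradict (9).

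**Proof of (c).** Here $\theta\equiv\bar\alpha$, so Assumption 2 holds with the stated $q_B$. With $\sigma_1=1+k^2e^{-k^2/2}$, we have
$$s(r)=\sqrt{\bar\alpha}\,\sigma_1r,\qquad \xi(t)=(2\sigma_1-1)t+k^2e^{-k^2}\sinh(k^2t).$$
We have $\xi'\ge1$, and $\xi'(t)\to1$ for each $t\in[0,1)$. Hence $\gamma(\rho,1)\to(1-\rho)^{-1/2}$. The overlap $r_*$ solves $r\gamma(r^2,1)=\sqrt{\bar\alpha}\sigma_1$, whose left side is increasing in $r$. Thus $r_*^2\to\bar\alpha/(1+\bar\alpha)$.

On the other hand, $\xi(1)\sim k^2/2$ and $\xi'(1)\sim k^4/2$. The trial function $\Gamma(t)=c\,(1-t+\xi(1)/\xi'(1))$, optimized over $c$, gives
$$\mathsf{GS}(0)\le\sqrt{2\xi(1)\log\big(1+\xi'(1)/\xi(1)\big)}=O\big(k\sqrt{\log k}\big).$$
Since $\Gamma_0(t)\ge(1-t)\Gamma_0(0)$, we also have $\mathsf{GS}(0)\ge\frac12\Gamma_0(0)\xi(1)$. Hence $\Gamma_0(0)=O(\sqrt{\log k}/k)$. For $r\in\mathcal R$, inequality (11) gives
$$\frac{r^2}{2\Gamma_0(0)}\le\mathsf{GS}(0)-\mathsf{GS}(r^2)\le s(r).$$
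Therefore $|r|\le2\sqrt{\bar\alpha}\,\sigma_1\Gamma_0(0)$. $\square$

## Appendix A: Uniform bounds and Gaussian approximation

We use the following standard consequence of chaining over $2^{-k}$-nets. Let $(V_v)$ be a continuous process on a subset of the unit ball of $\mathbb R^d$, and suppose that
$$\mathbb P\big(|V_v-V_{v'}|>(c_1\sqrt t+c_2t)\|v-v'\|\big)\le2e^{-t}\qquad\text{for all }t>0 .$$
Then, for $u\ge1$ and $\eta\le2$, with probability at least $1-e^{-ud}$,
$$\sup_{\|v-v'\|\le\eta}|V_v-V_{v'}|\le C\sqrt\eta\,\big(c_1\sqrt{ud}+c_2ud\big).\tag{12}$$

**Lemma A.1.** *Let Assumption 1 hold, possibly with $\xi'(0)=0$. All maxima below are over the sphere.*

*(a) $\mathbb E\max|H|^2\le C$. Also $\max_{\|w-w'\|\le\eta}|H(w)-H(w')|\le C\sqrt\eta+o(1)$, both in expectation and with high probability.*

*(b) For continuous $\phi$,*
$$\mathbb E\max\{H(w)+\phi(\langle w,w_*\rangle)\}=\mathbb E\max\{H^g(w)+(s+\phi)(\langle w,w_*\rangle)\}+o(1).$$

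*(c) $\mathbb E\max|H|\le C_0\sqrt{\xi'(1)}+o(1)$, where $C_0$ does not depend on $h$.*

*Proof.* Condition on $w_*$, and let $\zeta_i(w)$ be $h(y_i,\langle x_i,w\rangle)$ minus its mean. The law of $(x_i,y_i)$ has density $1+\sqrt\lambda\,y\varphi(\langle x,w_*\rangle)+O(\lambda)$ with respect to pure noise, with the error measured in $L^2$. Hence, uniformly,
$$\mathbb E H(w)=s(\langle w,w_*\rangle)+o(1),\qquad \mathbb E\,\zeta_i(w)\zeta_i(w')=\xi(\langle w,w'\rangle)+O(\sqrt\lambda).$$

(a) The increments of $\zeta_i$ are sub-exponential with norm at most $C\|w-w'\|$. By Bernstein's inequality, (12) applies to $H-\mathbb E H$ with $c_1=C/\sqrt d$ and $c_2=C/\sqrt{nd}$. It applies to $H^g$ as well.

(b) We use Lindeberg's method, as in [CH06]. Restrict both maxima to an $\eta$-net, which has at most $(3/\eta)^d$ points. By (a), the error vanishes as $\eta\to0$. Replace each maximum by the soft maximum at inverse temperature $\beta d$, at a cost of at most $\beta^{-1}\log(3/\eta)$.

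Put $t=\beta\sqrt{d/n}$. For any probability measure $\pi$ on the net that is independent of $\zeta_i$,
$$\mathbb E\log\pi(e^{t\zeta_i})=\tfrac12t^2\,\mathbb E\operatorname{Var}_\pi(\zeta_i)+O(t^3).$$
Indeed, by Jensen's inequality the third derivative is at most $C\pi(|\zeta_i|^3e^{t\zeta_i})\,\pi(e^{-t\zeta_i})$, which has bounded mean for small $t$. The same expansion holds for a Gaussian process of covariance $\xi$. Exchanging the $n$ summands one at a time costs
$$O\Big(\frac{n(t^3+t^2\sqrt\lambda)}{\beta d}\Big)=o(1).$$
Now let $\beta\to\infty$ and then $\eta\to0$.

(c) Sudakov–Fernique gives $\mathbb E\max H^g\le\sqrt{\xi'(1)}$. Cauchy–Schwarz gives $|s'|\le\sqrt{\theta(1)\xi'(1)}$, and we have $\xi(1)\le\xi'(1)$. Apply (b) to $\pm h$, and use $\max|H|\le\max H+\max(-H)+|H(w_*)|$. $\square$

**Lemma A.2.** *It suffices to prove Theorem 1 and Corollary 2.2 for bounded smooth $h$ with bounded derivatives.*

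*Proof.* Approximate $h$ by a smooth compactly supported function, and subtract its Gaussian mean in $u$. For any $\eta>0$, this gives a centered $\tilde h$ of the required kind with $\mathbb E[\partial_u(h-\tilde h)(\varepsilon,G)^2]\le\eta^2$.

By Lemma A.1(c) applied to $h-\tilde h$, the expected score of every algorithm changes by at most $C_0\eta+o(1)$. The functions $s$ and $\sqrt{\xi'}$ change uniformly by $O(\eta)$. Since $\xi'(0)>0$, the function $\gamma$ changes by a factor $1+O(\eta)$. By Lemma 2.1(b), $\Phi$, $\Psi$ and $\Delta$ change uniformly by $O(\eta)$. $\square$

## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 5.1

Let $k_i$ be the $i$-th summand of $K_\mu$, without the normalization, and let $b_i$ be the $i$-th row of $B$. When $\|v\|^2=1-q$, both $k_i(\langle b_i,v\rangle)$ and $k_i'(\langle b_i,v\rangle)$ have mean zero. We apply (12) to centered processes on the whole unit ball, all of which vanish at $v=0$.

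*The subspace.* For a unit vector $l\in L$, the centered version of $\sum_il_ik_i'(\langle b_i,v\rangle)$ has $c_1=C$ and $c_2=0$. Hence $\|P_Lk'(Bv)\|\le C\sqrt{Dd}$ for all $v$ with $\|v\|^2=1-q$. Also $\|P_LB\|_{\rm op}\le3\sqrt d$ with probability at least $1-e^{-d}$. Taylor's formula now gives
$$|K_\mu(P_L^\perp Bv)-K_\mu(Bv)|\le C\sqrt{D/\alpha}.$$

*The marks.* The $i$-th summand of $K_\mu-K_{\mu'}$ is $C|\mu_i-\mu_i'|$-Lipschitz. So (12) applies with $c_1=C\|\mu-\mu'\|/\sqrt{nd}$ and $c_2=0$.

*The clipping.* The summands of $K_{\mu'}-K^M_{\mu'}$ are odd and $C$-Lipschitz, and they vanish on $[-M,M]$. By Cauchy–Schwarz, the $j$-th absolute moment of an increment is at most $j!\,C^je^{-M^2/4}\|v-v'\|^j$. Bernstein's inequality gives $c_1=Ce^{-M^2/8}/\sqrt d$ and $c_2=C/\sqrt{nd}$.

Adding the three errors proves the lemma. $\square$

### B.2 The posterior overlap

The following is a weak-signal version of the overlap formula of [BKM+19]. We give a direct proof.

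**Lemma B.1.** *Under Assumption 2, $\Sigma=\mathbb E[w_*w_*^{\mathsf T}\mid X,y]$ satisfies $\mathbb E\|\Sigma\|_F^2\le q_B^2+o(1)$.*

*Proof.* Revealing more information can only increase the left side. Reveal $\zeta=tw_*+\sqrt t\,z$, where $z\sim\mathsf N(0,I_d)$. The posterior covariance $C_t$ satisfies $\frac d{dt}\mathbb E\operatorname{Tr}C_t=-\mathbb E\|C_t\|_F^2$ [Eld20]. So some $t\le\sqrt d$ has $\mathbb E\|C_t\|_F^2\le d^{-1/2}$. Fix this $t$.

Let $w^1=w_*$, and let $w^2,w^3$ be independent posterior samples. Given the observations, these three vectors are i.i.d. Let $Q$ be the squared norm of the posterior mean. By the choice of $t$, the overlaps $R_{ab}=\langle w^a,w^b\rangle$ satisfy $R_{ab}=Q+o(1)$ for $a\ne b$.

The posterior log-density has gradient $X^{\mathsf T}c(w)+\zeta$, with $c$ as in Proposition 5.3, and $\mathbb E\|\zeta\|=o(d)$. Let $f(x)=(x-q_B)_+^2$. As a function of $w^1$, the tangent field $f(R_{12})(w^2-R_{12}w^1)$ has divergence $-(d-1)R_{12}f(R_{12})+O(1)$. Put $g_a=\langle x_n,w^a\rangle$. Integration by parts on the sphere, and symmetry between samples, give
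$$\mathbb E[R_{12}f(R_{12})]=\frac{n\sqrt\lambda}d\,\mathbb E\big[f(R_{12})\,\varepsilon_n\varphi'(g_1)(g_2-R_{12}g_1)\big]+o(1).$$

Compare the posterior with the one that omits sample $n$. At $w^2$, its relative density is
$$1+\sqrt\lambda\,\varepsilon_n\big(\varphi(g_2)-\bar\varphi\big)+O(\lambda),$$
where $\bar\varphi$ is the average of $\varphi(g_3)$ under the reduced posterior. The error is bounded in $L^2$ uniformly in $d$, by Taylor's formula, Jensen's inequality and the linear growth of $\varphi$.

Under the reduced posterior, $(x_n,\varepsilon_n)$ is independent of the three vectors. The constant term thus contributes zero. In the linear term, integrate by parts in $g_2-R_{12}g_1$, which is independent of $g_1$. Returning to the full posterior costs $O(\sqrt\lambda)$. We obtain
$$\mathbb E\Big[f(R_{12})\big\{R_{12}-(1-R_{12}^2)\theta(R_{12})+(R_{23}-R_{12}R_{13})\theta(R_{13})\big\}\Big]=o(1).$$
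Replacing the overlaps by $Q$ gives $\mathbb E[f(Q)\{Q-(1-Q)\theta(Q)\}]=o(1)$. By Assumption 2, $(Q-q_B)_+=o(1)$. Finally, $\mathbb E\|\Sigma\|_F^2\le\mathbb E R_{12}^2=\mathbb E Q^2+o(1)$. $\square$

### B.3 Proof of Lemma 5.4

The three-case rule below is that of [EMM20]. We apply it to the distance from a slowly falling barrier. This keeps all the probabilities estimable, even when $x$ is not drawn from $\nu^{\otimes n}$.

Let $\pi_j$ be the acceptance probability when the first $j$ coordinates are $\tilde x_1,\dots,\tilde x_j$ and the rest are drawn from $\nu$. Put
$$\beta=n^{-1/2},\qquad \iota=\frac1{4n^2},\qquad \tau_j=\frac1{2n}-j\iota .$$
Starting from $A_0=1/(2n)$, we maintain a number $A_j>0$ such that
$$\pi_j\ge\tau_j+A_j.\tag{13}$$

At step $j$, for a candidate $c\in\mathcal X$, estimate by fresh simulation the value that $\pi_j$ would take if $\tilde x_j=c$. The estimate $\hat\pi(c)\in[0,1]$ is unbiased, and it is accurate to $\iota/2$ except with probability $n^{-6}$. Define the score
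$$\sigma(c)=\frac{\hat\pi(c)-\tau_{j-1}-A_{j-1}+\iota/2}{A_{j-1}}.$$
Draw $n^3$ candidates from $\nu$, and let $c_*$ have the highest score. Apply the first of the following rules that is applicable.

1. If $\sigma(c_*)\ge\beta$, set $\tilde x_j=c_*$ and $\sigma_j=\beta$.
2. If $\sigma(x_j)\ge-\beta$, set $\tilde x_j=x_j$ and $\sigma_j=\min\{\sigma(x_j),\beta\}$.
3. Set $\tilde x_j=c_*$ and $\sigma_j=0$.

Then put $A_j=(1+\sigma_j)A_{j-1}$.

*Acceptance.* Suppose (13) holds at $j-1$. For $c\sim\nu$, we have
$$\mathbb E\,\sigma(c)\ge\frac\iota{2A_{j-1}},\qquad \sigma(c)\le\frac2{A_{j-1}}.\tag{14}$$
Thus $\mathbb P(\sigma(c)\ge0)\ge\iota/4$, and $\sigma(c_*)\ge0$ except with probability $e^{-n/16}$. In that case $\sigma_j\le\sigma(\tilde x_j)$ under all three rules. If the estimates are accurate, this gives (13) at $j$. Hence (13) holds throughout with probability at least $1-1/n$, and then $\pi(\tilde x)\ge\tau_n=1/(4n)$.

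*Number of changes.* Let $\bar\sigma$ be $\sigma$ clipped to $[-\beta,\beta]$. The rules give
$$\sigma_j=\beta\,\mathbf 1\{\text{rule 1 or 3}\}+\bar\sigma(x_j)\,\mathbf 1\{\text{not rule 1}\}.\tag{15}$$
Condition on the past, including $x_1,\dots,x_{j-1}$, and suppose (13) holds at $j-1$. If $\mathbb P(\sigma(c)\ge\beta)\ge\iota/4$, then rule 1 applies except with probability $e^{-n/16}$. Otherwise, (14) gives $\mathbb E\,\bar\sigma(c)\ge0$.

Whether rule 1 applies is conditionally independent of $x_j$. So in both cases, the last term of (15) has conditional mean at least $-2\beta\,\mathrm{TV}_j-\beta e^{-n/16}$. Here $\mathrm{TV}_j$ is the total variation distance between $\nu$ and the conditional law of $x_j$.

When (13) holds throughout, $A_n\le1$. Using $\log(1+x)\ge x-x^2$, we get $\sum_j\sigma_j\le\log(2n)+1$. Sum (15), take expectations and divide by $\beta$. The failure event contributes $O(1)$, so
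$$\mathbb E\,\#\{j:\tilde x_j\ne x_j\}\le2\sum_j\mathbb E\,\mathrm{TV}_j+C\sqrt n\log n .$$
By Pinsker's inequality and the chain rule, $\sum_j\mathbb E\,\mathrm{TV}_j\le\sqrt{n\,\mathrm{KL}(P\|\nu^{\otimes n})/2}$. $\square$
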